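\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,tabularx,tikz}
\usetikzlibrary{arrows.meta}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{observation}[theorem]{Observation}

\newcommand{\M}{\mathcal{M}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\Star}{\mathcal{S}}
\newcommand{\Cyc}{\mathcal{K}}
\newcommand{\Ops}{\mathcal{O}}
\newcommand{\ALL}{\mathcal{ALL}}
\newcommand{\I}{\mathfrak{I}}
\newcommand{\Sol}{\mathrm{Sol}}
\newcommand{\NP}{\mathsf{NP}}
\newcommand{\DelP}{\mathsf{DelP}}
\newcommand{\DelNP}{\mathsf{DelNP}}
\newcommand{\ESub}{\textnormal{E-\textsc{Submodels}}}
\newcommand{\ExSub}{\exists\textnormal{\textsc{Submodel}}}
\newcommand{\EX}{\operatorname{\mathsf{EX}}}
\newcommand{\EF}{\operatorname{\mathsf{EF}}}
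\newcommand{\EG}{\operatorname{\mathsf{EG}}}
\newcommand{\AX}{\operatorname{\mathsf{AX}}}
\newcommand{\AF}{\operatorname{\mathsf{AF}}}
\newcommand{\AG}{\operatorname{\mathsf{AG}}}
\newcommand{\EU}{\mathbin{\mathsf{EU}}}
\newcommand{\ER}{\mathbin{\mathsf{ER}}}
\newcommand{\AU}{\mathbin{\mathsf{AU}}}
\newcommand{\AR}{\mathbin{\mathsf{AR}}}

\title{Submodel Enumeration for CTL Is Hard on a Star}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Listing the submodels of a Kripke model that satisfy a formula of Computation Tree Logic (CTL) is one way of proposing repairs for a faulty system.
Fr\"ohlich and Meier proved that this task is $\DelNP$-complete for every non-empty set of CTL operators when all Boolean connectors are available.
We derive their theorem from one short reduction that serves all ten operators.
Its model is a star that depends only on the number of variables, and its formulas contain no nested temporal operators.
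Separately, we recover their hardness results for restricted Boolean connectors, with shorter proofs for until and release.
\end{abstract}

\section{Introduction}
In program verification, a system is commonly described by a Kripke model and its specification by a CTL formula.
Whether the system meets the specification can be decided in polynomial time~\cite{CES86}.
If it does not, one may try to repair it by deleting states and transitions.
The \emph{submodel enumeration problem} asks for all repairs of this kind: given a model $\M$ and a formula $\varphi$, output each submodel of $\M$ that satisfies $\varphi$.

An enumeration algorithm is judged by its \emph{delay}, the waiting time between outputs~\cite{JYP88}.
Polynomial delay gives the class $\DelP$, and polynomial delay with an $\NP$ oracle gives the class $\DelNP$ of Creignou et al.~\cite{CKPSV19}.
Fr\"ohlich and Meier~\cite{FM23} showed that submodel enumeration is $\DelNP$-complete for every non-empty set of CTL operators, in the presence of $\land$, $\lor$ and $\lnot$.
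Their proof consists of five reductions, one for each universal operator, over four families of models.
One reduction starts from SAT and the other four from the Hamiltonian path problem.

\paragraph*{Contributions.}
We prove the same theorem (Theorem~\ref{th:main}) by a single reduction from SAT.
Take a root with one looping leaf per variable, and one spare leaf.
A submodel of this star is just a non-empty set of leaves, and so it is a truth assignment.
Every CTL operator can ask whether a given leaf is present.
Substituting these questions for the variables of a propositional formula completes the reduction.

The reductions of~\cite{FM23} also use few Boolean connectors: $\land,\lor$ for $\AG$, only $\land$ for $\AF$, and none for $\AX$, $\AU$ and $\AR$.
This is not part of the theorem above, but we recover it as well (Theorem~\ref{th:boolean}), so that nothing is lost.
There, one model handles $\AF$, $\AG$, $\AU$ and $\AR$, and the two diamond constructions of~\cite{FM23} are no longer needed.
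For $\AX$ without connectors we keep the original reduction.

\paragraph*{Related works.}
Attie and Saklawi~\cite{AS07} proved that the existence of a satisfying submodel is $\NP$-complete for unrestricted CTL.
Representing truth values by deleted transitions goes back at least to their reduction from 3SAT, and the star is a stripped-down use of that idea.
Substituting temporal formulas for literals is also how $\AG$ is treated in~\cite{FM23}, and the extended version~\cite{FMext} notes that this adapts to $\AF$.
That argument uses a layered model whose paths are the assignments, together with negation normal form.
In the star the submodels themselves are the assignments, so the two directions of the reduction are a single equivalence, and $\AX$ needs no separate treatment.

The layered model in Section~\ref{sec:boolean} and our formula for $\AF$ come from the work of Sistla and Clarke~\cite{SC85} on linear temporal logic.
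Bauland et al.~\cite[Theorems~3.5 and~3.6]{BMSSSV11} simulate conjunction on such models by nesting until or since.
Our formulas for $\AU$ and $\AR$ are variants of that device.

\paragraph*{Organisation.}
Section~\ref{sec:prelim} fixes the notation.
Section~\ref{sec:main} contains the whole proof of the main theorem.
Section~\ref{sec:boolean} deals with restricted connectors, and Section~\ref{sec:conclusion} concludes.

\section{Preliminaries}\label{sec:prelim}
The notions are those of~\cite{FM23}.

\paragraph*{Computation Tree Logic.}
CTL formulas are built from $\top$ and propositions by the Boolean connectors $\lnot,\land,\lor$ and the ten \emph{CTL operators}
\[
  \ALL=\{\EX,\AX,\EF,\AF,\EG,\AG,{\EU},{\AU},{\ER},{\AR}\}.
\]
We write $\bot$ for $\lnot\top$.
A \emph{(rooted Kripke) model} $\M=(W,R,\eta,r)$ has a finite set $W$ of worlds, a relation $R\subseteq W\times W$ that is \emph{total} (each world has a successor), a set $\eta(w)$ of true propositions for each world $w$, and a root $r\in W$.
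A \emph{path} is an infinite sequence $\pi[1],\pi[2],\dots$ of worlds along $R$.
It satisfies
\begin{center}
\begin{tabular}{ll}
$\mathsf X\,\varphi$ & if $\varphi$ holds at $\pi[2]$,\\
$\mathsf F\,\varphi$ & if $\varphi$ holds at some $\pi[k]$,\\
$\mathsf G\,\varphi$ & if $\varphi$ holds at every $\pi[k]$,\\
$\varphi\,\mathsf U\,\psi$ & if for some $k$, $\psi$ holds at $\pi[k]$ and $\varphi$ holds at all $\pi[i]$ with $i<k$,\\
$\varphi\,\mathsf R\,\psi$ & if for every $k$, $\psi$ holds at $\pi[k]$ or $\varphi$ holds at some $\pi[i]$ with $i<k$.
\end{tabular}
\end{center}
At a world $w$, the prefix $\mathsf E$ asks this of some path starting in $w$, and $\mathsf A$ asks it of all such paths.
We write $\M\models\varphi$ if $\varphi$ holds at the root.
The next identities are immediate from these clauses.

\begin{observation}\label{ob:equiv}
For all formulas $\varphi$ and $\psi$,
\begin{gather*}
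\EF\varphi\equiv\top\EU\varphi,\quad \AF\varphi\equiv\top\AU\varphi,\quad
\EG\varphi\equiv\bot\ER\varphi,\quad \AG\varphi\equiv\bot\AR\varphi,\\
\EX\varphi\equiv\lnot\AX\lnot\varphi,\quad \EF\varphi\equiv\lnot\AG\lnot\varphi,\quad \EG\varphi\equiv\lnot\AF\lnot\varphi,\\
\varphi\AU\psi\equiv\lnot(\lnot\varphi\ER\lnot\psi),\quad \varphi\AR\psi\equiv\lnot(\lnot\varphi\EU\lnot\psi).
\end{gather*}
\end{observation}

A \emph{submodel} $\M'\subseteq\M$ is a model obtained by deleting worlds and transitions.
It keeps the root and the labels of the remaining worlds, its relation is total, and all its worlds are reachable from the root.
(These are the connected submodels of~\cite{FM23}.)
We encode a submodel by one bit for each world and each transition of $\M$.

\paragraph*{Enumeration Complexity.}
An \emph{enumeration problem} $\E$ assigns to each instance $x$ a set $\Sol(x)$ of words of length polynomial in $|x|$, which is to be output without repetitions.
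It belongs to $\DelP$ if a random access machine does so with polynomial time before the first output, between consecutive outputs, and after the last one.
It belongs to $\DelNP$ if this is possible with polynomial-size queries to an $\NP$ oracle.

\paragraph*{Hard enumeration.}
Hardness refers to \emph{$D$-reductions}~\cite{CKPSV19}.
A problem $\E$ $D$-reduces to $\E'$ if $\E$ can be enumerated with polynomial delay by a machine that may request, in one step, the next solution of any polynomial-size instance of $\E'$.
The machine must work for every order in which these solutions arrive.
As in~\cite{FM23}, two general facts take us from decision to enumeration.

\begin{proposition}[{\cite[Proposition~6 and Theorem~13]{CKPSV19}}]\label{prop:transfer}
Let $\E$ be an enumeration problem.
\begin{enumerate}
\item If deciding whether a word $y$ is a prefix of some word in $\Sol(x)$ is in $\NP$, then $\E\in\DelNP$.
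\item If deciding whether $\Sol(x)\neq\emptyset$ is $\NP$-complete, then $\E$ is $\DelNP$-hard.
\end{enumerate}
\end{proposition}

\section{Complexity of Submodel Enumeration}\label{sec:main}
For $\Ops\subseteq\ALL$ we consider the following problem.
\begin{center}
\begin{tabularx}{\linewidth}{rX}
\toprule
\textbf{Problem:} & $\ESub(\Ops)$\\
\midrule
\textbf{Input:} & A model $\M$ and a formula $\varphi$ with CTL operators from $\Ops$ and any Boolean connectors\\
\textbf{Task:} & List every $\M'\subseteq\M$ with $\M'\models\varphi$\\
\bottomrule
\end{tabularx}
\end{center}
The decision problem $\ExSub(\Ops)$ asks whether this list is non-empty.
We begin with the routine upper bound.

\begin{lemma}\label{lem:upper}
For every $\Ops\subseteq\ALL$, we have $\ESub(\Ops)\in\DelNP$ and $\ExSub(\Ops)\in\NP$.
\end{lemma}
\begin{proof}
Given a prefix of an encoding, guess the remaining bits.
Check in polynomial time that they describe a submodel and that it satisfies $\varphi$~\cite{CES86}.
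Proposition~\ref{prop:transfer}(1) gives the first claim, and the empty prefix gives the second.
\end{proof}

\paragraph*{All fragments at once.}
The lower bound uses the model in Figure~\ref{fig:star}.

\begin{definition}
The \emph{star} $\Star_n$ has a root $r$, labelled $\{z\}$, and leaves $w_0,\dots,w_n$, where $w_j$ is labelled $\{x_j\}$.
Its transitions are $(r,w_j)$ and $(w_j,w_j)$ for $0\le j\le n$.
For $\emptyset\neq J\subseteq\{0,\dots,n\}$, let $\Star_n[J]$ be its restriction to $r$ and the leaves $w_j$ with $j\in J$.
\end{definition}

\begin{figure}[ht]
\centering
\begin{tikzpicture}[>=Stealth,world/.style={circle,draw,minimum size=2.2em,inner sep=1pt},sub/.style={line width=1.3pt}]
\node[world,sub,label=right:$r$] (r) at (0,1.6) {$z$};
\node[world,sub,label=left:$w_0$] (a) at (-3,0) {$x_0$};
\node[world,sub,label=left:$w_1$] (b) at (-1,0) {$x_1$};
\node[world,label=right:$w_2$] (c) at (1,0) {$x_2$};
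\node[world,sub,label=right:$w_3$] (d) at (3,0) {$x_3$};
\draw[<-,sub] (r.north) -- ++(0,.45);
\foreach \v in {a,b,d}{\draw[->,sub] (r) -- (\v); \path[->] (\v) edge[sub,loop below] (\v);}
\draw[->] (r) -- (c); \path[->] (c) edge[loop below] (c);
\end{tikzpicture}
\caption{The star $\Star_3$. The bold submodel $\Star_3[\{0,1,3\}]$ stands for $x_1=1$, $x_2=0$, $x_3=1$.}
\label{fig:star}
\end{figure}

The submodels of $\Star_n$ are exactly the models $\Star_n[J]$.
Indeed, the root must keep a successor, and a remaining leaf must keep both its edge from the root and its loop.

\begin{lemma}\label{lem:test}
Let $1\le i\le n$.
Each of the following ten formulas, one for each CTL operator, holds in $\Star_n[J]$ if and only if $i\in J$.
\[
\begin{array}{l@{\qquad\qquad}l@{\qquad\qquad}l}
\EX x_i            & \EF x_i                 & \EG(z\lor x_i)\\
\lnot\AX\lnot x_i  & \lnot\AG\lnot x_i       & \lnot\AF\lnot(z\lor x_i)\\
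                   & \top\EU x_i             & \bot\ER(z\lor x_i)\\
                   & \lnot(\bot\AR\lnot x_i) & \lnot(\top\AU\lnot(z\lor x_i))
\end{array}
\]
\end{lemma}
\begin{proof}
The paths from the root are $r,w_j,w_j,\dots$ for $j\in J$.
On such a path, each of $\mathsf X\,x_i$, $\mathsf F\,x_i$ and $\mathsf G(z\lor x_i)$ holds exactly when $j=i$.
This settles the first row.
Formulas in the same column are equivalent by Observation~\ref{ob:equiv}.
\end{proof}

\begin{theorem}\label{th:main}
For every non-empty $\Ops\subseteq\ALL$, the problem $\ESub(\Ops)$ is $\DelNP$-complete.
Hardness holds already for stars and formulas without nested CTL operators.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:upper} and Proposition~\ref{prop:transfer}(2), it suffices to reduce SAT~\cite{Cook71} to $\ExSub(\Ops)$.
Fix an operator in $\Ops$.
Given a propositional formula $\varphi$ over $x_1,\dots,x_n$, obtain $\varphi'$ by replacing each $x_i$ with the formula of Lemma~\ref{lem:test} for that operator.
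The pair $(\Star_n,\varphi')$ is computable in polynomial time, and by the lemma
\[
  \Star_n[J]\models\varphi'
  \quad\Longleftrightarrow\quad
  \text{$\varphi$ is true under the assignment with $x_i=1$ iff $i\in J$.}
\]
Every assignment arises from a non-empty $J$, since we may put the spare index $0$ into $J$.
Hence $\Star_n$ has a submodel satisfying $\varphi'$ if and only if $\varphi$ is satisfiable.
\end{proof}

\section{Fewer Boolean connectors}\label{sec:boolean}
Theorem~\ref{th:main} is now proved.
This section supplies the finer information on connectors that accompanies it in~\cite{FM23}.

\begin{theorem}\label{th:boolean}
Submodel enumeration is $\DelNP$-complete for formulas built from $\top$, propositions, and the symbols of any one of the sets
\[
\{\AF,\land\},\quad \{\AG,\land,\lor\},\quad \{{\AU}\},\quad \{{\AR}\},\quad \{\AX\},\quad
\{\EX,\lnot\},\quad \{{\EU},\lnot\},\quad \{{\ER},\lnot\}.
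\]
\end{theorem}

As before, it is enough to show that the existence of a satisfying submodel is $\NP$-hard.
All constructions below take polynomial time.

\paragraph*{Fragments AF, AG, AU \& AR.}
We reduce from the satisfiability of $\varphi=C_1\land\dots\land C_m$, where the $C_j$ are non-empty clauses over $x_1,\dots,x_n$.

\begin{definition}
The \emph{ring} of $\varphi$ has root $r$ and the layers
\[
  \{r\},\ \{w_{x_1},w_{\lnot x_1}\},\ \dots,\ \{w_{x_n},w_{\lnot x_n}\},\ \{e\}.
\]
Each world has a transition to each world of the next layer, and $e$ has a transition to $r$.
The proposition $c_j$ holds exactly at the worlds $w_\ell$ with $\ell\in C_j$, the proposition $z$ holds only at $r$, and $a$ holds everywhere except at $e$.
For each literal $\ell$, the proposition $p_\ell$ holds everywhere except at the world of the opposite literal.
\end{definition}

An assignment $\I$ determines the cycle $\Cyc_\I$ through $r$, the worlds of the true literals, and $e$.
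This cycle is a submodel, and $c_j$ occurs on it if and only if $\I$ satisfies $C_j$.

Conversely, any submodel $\M'$ contains some $\Cyc_\I$, as one sees by following a path from $r$ for $n+2$ steps.
A formula without negation and without existential operators that holds in $\M'$ at a world of $\Cyc_\I$ also holds there in $\Cyc_\I$.
This follows by induction on the formula, because every path of $\Cyc_\I$ is a path of $\M'$ and the operators are monotone in their arguments.
So it suffices to give, in each fragment, a formula that holds in $\Cyc_\I$ exactly when $\I$ satisfies $\varphi$.

\begin{itemize}
\item For $\AF$, take $\bigwedge_j\AF c_j$, which says that every $c_j$ occurs on the cycle.

\item For $\AG$, take $\bigwedge_j\bigvee_{\ell\in C_j}\AG p_\ell$.
Here $\AG p_\ell$ says that the cycle avoids the opposite of $\ell$, that is, $\ell$ is true.

\item For $\AU$, take $\alpha_m$, where $\alpha_0=\top$ and $\alpha_j=\alpha_{j-1}\AU c_j$.
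If every $c_j$ occurs on the cycle, then by induction every $\alpha_j$ holds at all of its worlds.
Conversely, if $\alpha_j$ holds at $r$, then $c_j$ occurs on the cycle, and $\alpha_{j-1}$ holds at $r$ because $c_j$ does not.
So $\alpha_m$ forces every $c_j$ to occur.

\item For $\AR$, take $\beta_m$, where $\beta_0=z$ and $\beta_j=(c_j\AR a)\AR\beta_{j-1}$.
A release formula implies its right argument, so $\beta_{j-1}$ implies $z$ and fails at the successor of $r$.
Therefore $\beta_j$ holds at $r$ if and only if both $\beta_{j-1}$ and $c_j\AR a$ do.
As $a$ first fails at $e$, the formula $c_j\AR a$ holds at $r$ if and only if $c_j$ occurs before $e$.
So $\beta_m$ holds at $r$ if and only if every $c_j$ occurs on the cycle.
\end{itemize}

\paragraph*{Fragment AX.}
This case follows the argument of~\cite{FM23}.
Deciding whether a directed graph on $n$ vertices has a Hamiltonian path from $s$ to $t$ is $\NP$-complete~\cite{GJ79}.
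Delete the edges leaving $t$, add a new world $e$, and give every world, including $e$, a transition to $e$.
Let $s$ be the root, and let $p$ hold only at $t$.
The formula $\AX^{n-1}p$ says that every path from $s$ has $t$ in position $n$.

A Hamiltonian path, continued by $e,e,\dots$, gives a satisfying submodel.
Conversely, take a path $\pi$ from $s$ in a satisfying submodel, so that $\pi[n]=t$.
No earlier world of $\pi$ is $t$ or $e$, since these lead only to $e$.
If $\pi[i]=\pi[j]$ for some $i<j<n$, repeating this cycle forever would give a path of the submodel that avoids $t$.
Thus $\pi[1],\dots,\pi[n]$ are distinct vertices and form a Hamiltonian path.

\paragraph*{Fragments EX, EU \& ER.}
In the formulas for $\AX$, $\AR$ and $\AU$, rewrite each operator by negation and its dual $\EX$, $\EU$ or $\ER$, respectively (Observation~\ref{ob:equiv}).
The length grows by a constant factor.
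This completes the proof of Theorem~\ref{th:boolean}.\qed

\medskip
The extended version~\cite[Table~1]{FMext} also lists fragments with exclusive or.
Since $\lnot\psi\equiv\psi\oplus\top$ and $\psi\lor\chi\equiv\lnot(\lnot\psi\land\lnot\chi)$, Theorems~\ref{th:main} and~\ref{th:boolean} yield every hardness entry of that table.

\section{Conclusion and outlook}\label{sec:conclusion}
When all Boolean connectors are allowed, submodel enumeration is hard for each CTL operator for the same reason: the leaves of a star can be deleted independently, and the operator can detect which ones remain.
Longer paths and nested operators entered our proofs only when connectors were taken away.
We have not revisited the polynomial-delay results of~\cite{FM23,FMext}.
It would be interesting to know whether the ring, or a variant of it, also helps with the Boolean fragments left open in~\cite{FMext}.

\end{document}
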